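# A Sharp Solver Threshold for Flow Matching with Interpolating Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study flow matching with a wide two-layer ReLU network that is trained by gradient descent until it fits its $n$ velocity labels. Under the usual independent coupling the labels are noisy, and the velocity error of such a network does not tend to zero. We prove that the quality of its samples is decided by the number $N$ of solver steps, with a sharp transition at $N=n^{1/(d+1)}$ in every dimension $d$. For $N=n^a$ with $0<a<1/(d+1)$, the Euler sampler converges in Wasserstein distance, at a polynomial rate, for every Gaussian-smoothed bounded target. For $a>1/(d+1)$, and for the exact ODE, there is a fixed Gaussian mixture on which the sampler puts almost all its mass where the target has almost none. On that target the learned ODE generates the wrong law, while its coarse discretization generates the right one.

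## 1 Introduction

Flow matching [1, 2, 3] learns a velocity field by least squares and generates data by integrating it. Its theory usually has three steps: training makes the empirical loss small, the learned field is then close to the true one, and the solver follows the learned ODE. He, Yin, Cao, Fan and Liu [4] pursue this plan for a two-layer ReLU network trained to zero loss. Their labels are noiseless because the network receives the source point as an extra input. They leave the independent coupling open.

For the standard model, which sees only position and time, the plan breaks at its second step. Many source–target pairs pass through the same point, so a network with zero training loss has fitted noise. This raises three questions.

1. *How accurate is the velocity field of a network trained to zero loss?*
2. *Can its samples converge even if its velocity field does not?*
3. *Does solving its ODE more accurately give better samples?*

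**Contributions.**

1. We show that the training loss vanishes while the velocity error stays of order one (Theorem 3.1). This is expected from work on kernel interpolation.
2. We prove that the Euler sampler of the same network is consistent for $N=n^a$ whenever $0<a<1/(d+1)$ (Theorem 3.2). No early stopping, penalty or special architecture is used.
3. We prove that the exponent $1/(d+1)$ is sharp in every dimension. Beyond it the sampler can lose nearly all modes of the target, and so can the exact ODE (Theorem 3.3).

The intuition is as follows. The training inputs have spacing about $h=n^{-1/(d+1)}$ in space–time, and the fitted noise varies on this scale. A solver with steps much longer than $h$ reads nearly independent noise at each step, so it moves with the mean of the labels. A solver with much shorter steps leaves the neighborhood of a large label almost as soon as it enters. Its speed is then limited by a moment of order *less than one*, which hardly registers rare large labels.

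**Organization.** Section 2 discusses earlier work, Section 3 states the results, and Section 4 gives limitations. The appendices contain the proofs.

## 2 Related Works

**Guarantees for flow matching.** Benton, Deligiannidis and Doucet [5] convert velocity error into Wasserstein error, and Fukumizu et al. [6] obtain nearly minimax rates. Anand, Wang and Soljačić [7] obtain the $W_2$ rate $n^{-1/d}$, $d>4$, for deep networks trained by gradient descent. They fix the training horizon and then take many source draws per data point, so label noise is averaged out during training. These arguments all pass through an accurate velocity field. Zhou [8] shows that small velocity error is not sufficient for Wasserstein convergence.

The closest work is [4], which states a $W_1$ rate of $(\log n/n)^{1/(2d+4)}$ for a source-conditioned network. We do not use that result. With the linear schedule its target field is $(x-x_0)/\tau$. This field does not involve the data law, and every ray from $x_0$ solves its ODE, so the Lipschitz bound in the Grönwall step of [4] is unavailable at $\tau=0$.

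**Interpolation and overfitting.** Kernel interpolation of noisy labels is inconsistent in fixed dimension for Laplace and ReLU tangent kernels [9, 10]. For diffusion models, [11, 12, 13] find that overfitting is harmful in high dimension or with many noise draws per data point. We work in fixed dimension with one draw per point, and study the dependence on the solver.

**Techniques.** The reduction to a kernel follows [14, 15], and the Sobolev description of that kernel goes back to [16]. Our localization argument adapts the energy method for Lagrange functions [17, 18] to a nonlocal norm and to random nodes with close pairs. Theorem 3.2 combines Bolthausen's Gaussian conditioning [19] with an entropy bound of the kind used in adaptive data analysis [20]. Theorem 3.3 uses a counting argument from the theory of greedy lattice animals [21].

## 3 Major Results

**Notations.** We write $|\cdot|$ for the Euclidean norm, $B(z,r)$ for a closed ball, and $W_1$ for the Wasserstein-1 distance. For $z=(x,\tau)\in\mathbb R^{d+1}$, let $\tilde z=(x,\tau,1)$. Constants $c,C>0$ may change from line to line and never depend on $n$.

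### 3.1 Preliminaries, Definitions, and Assumptions

**Problem Setup.** Let $X_0\sim N(0,I_d)$, $X_1\sim P_1$ and $\tau\sim\mathrm{Uniform}[0,1]$ be independent. Put
$$Z=\big((1-\tau)X_0+\tau X_1,\ \tau\big),\qquad Y=X_1-X_0,\qquad v(z)=\mathbb E[Y\mid Z=z].$$
The flow of $v$ carries $N(0,I_d)$ to $P_1$. The training set consists of $n$ independent copies $(Z_i,Y_i)$.

**Training.** The network and the loss are
$$f_\theta(z)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,(w_r^\top\tilde z)_+,\qquad \mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n|f_\theta(Z_i)-Y_i|^2 .$$
We use the symmetric initialization. The width $m$ is even, $(a_r,w_r)\in\mathbb R^d\times\mathbb R^{d+2}$ are independent standard Gaussians for $r\le m/2$, and $(a_{r+m/2},w_{r+m/2})=(-a_r,w_r)$. Both layers are trained by $T$ steps of gradient descent with step size $\eta$. Write $\hat f=f_{\theta^{(T)}}$.

**Sampling.** Draw $\hat x_0\sim N(0,I_d)$ and take $N$ Euler steps, with the time input at the middle of each step:
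$$\hat x_{j+1}=\hat x_j+\frac1N\big(\hat f(\hat x_j,t_j)+\zeta\omega_j\big),\qquad t_j=\frac{j+1/2}{N}.$$
The main case is the deterministic sampler, $\zeta=0$. We also allow rounding noise of size $\zeta=n^{-\iota}$ for any fixed $\iota\ge1$, with $\omega_j$ independent and uniform on $[-1,1]^d$.

The output is $\hat x_N$ projected onto $B(0,\log n)$. Its law given the trained network is $\hat P_N$. We define $\hat P_\infty$ in the same way from the exact solution of $\dot x=\hat f(x,\tau)$.

**Assumption 1 (Data).** $P_1=\nu*N(0,\sigma^2I_d)$, where $\sigma>0$ and $\nu$ is any probability measure supported in $B(0,B_0)$.

This covers finite Gaussian mixtures with a common isotropic covariance, and any bounded data after Gaussian dequantization.

**Assumption 2 (Training).** $0<\eta\le(\log n)^{-3}$, $\eta T\ge n^6$ and $m\ge n^{C_0}$, where $C_0$ is a large constant depending only on $d$.

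There is no upper bound on the training time.

### 3.2 Main Theorems

**The Overfitting Bound.** The network fits its labels and does not generalize.

**Theorem 3.1.** *Under Assumptions 1 and 2, for large $n$, $\mathcal L(\theta^{(T)})\le e^{-n}$ with probability at least $1-C/n$. Moreover, for an independent test input $Z$,*
$$\mathbb P\big(|\hat f(Z)-v(Z)|\ge c\big)\ge c .$$

**The Sampling Bound.** Its samples nevertheless converge. Let $\beta=(d+2)/2$ for $d\ge2$, and $\beta=6/5$ for $d=1$.

**Theorem 3.2.** *Suppose Assumptions 1 and 2 hold. Let $m\ge n^{C_0N}$ if $\zeta=0$, and $m\ge n^{C_0\iota}$ if $\zeta=n^{-\iota}$. For every $\epsilon>0$ there is $C=C(d,B_0,\sigma,\epsilon,\iota)$ such that*
$$\mathbb E\,W_1(\hat P_N,P_1)\le Cn^\epsilon\left[\frac1{\sqrt N}+\Big(\frac N{n^{1/(d+1)}}\Big)^{\beta}\right].$$

**Remark 1.** The bound tends to zero for $N=\lceil n^a\rceil$ with any $0<a<1/(d+1)$. Balancing its terms gives the rate exponent $\beta/((d+1)(2\beta+1))$, up to $\epsilon$. In every dimension this exceeds the exponent $1/(2d+4)$ stated in [4]. The proof shows that the sampler converges to the true flow map, which is stronger than convergence in law.

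**The Failure of Accurate Solvers.** The range of $a$ cannot be extended past $1/(d+1)$.

**Theorem 3.3.** *For every $d\ge1$ and $\gamma\in(0,1)$ there are a finite Gaussian mixture $P_1$ satisfying Assumption 1 and a closed ball $\mathcal B$ with $P_1(\mathcal B)\le\gamma$ for which the following holds. Under Assumption 2, for every $a>1/(d+1)$, with probability tending to one,*
$$\hat P_N(\mathcal B)\ge1-\gamma\qquad\text{simultaneously for all } n^a\le N\le\infty .$$

**Remark 2.** The target does not depend on $n$, and Theorem 3.2 applies to it. Take $\gamma<1/2$. Then one sequence of trained networks has vanishing $W_1$ error with $n^a$ steps for $0<a<1/(d+1)$, and error bounded away from zero for $a>1/(d+1)$. Consequently Theorem 3.2 cannot be proved by bounding the error of the learned ODE and adding a discretization error.

## 4 Discussion

For an interpolating network the number of solver steps acts as a regularization parameter. It determines whether the fitted noise is averaged or followed.

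The results have several limits.

- They concern the kernel regime, fixed dimension, and one source draw per data point.
- The rate in Theorem 3.2 is not minimax, and its constant deteriorates quickly as $B_0/\sigma$ grows.
- Theorem 3.2 needs superpolynomial width when $\zeta=0$. Polynomial width is proved only with rounding noise, whose size may be any inverse power of $n$.
- The half-step offset in $t_j$ is used to keep the solver away from $\tau=0$, where the training inputs have a boundary.
- Theorem 3.3 exhibits targets on which accurate solvers fail. It does not say that they fail on every target.

The critical case $a=1/(d+1)$ remains open, as does the limit of $\hat P_\infty$.

## A Gradient Descent Analysis

Throughout the appendices,
$$D=d+1,\qquad s=(D+1)/2,$$
$\epsilon>0$ is small and fixed, and $n$ is large. We call the $Z_i\in\mathbb R^D$ *nodes*. We write $A\lesssim A'$ for $A\le C(\log n)^CA'$, with $C$ depending on $d,B_0,\sigma,\epsilon$. The symbol $C_R$ denotes a quantity at most $CR^C$, with $C$ depending **only on $d$**. Let $B_R=B(0,R)\subset\mathbb R^D$.

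### A.1 The regression model

Write $X_1=\bar X+\sigma G$ with $\bar X\sim\nu$ and $G$ standard Gaussian. Put $\varsigma_\tau^2=(1-\tau)^2+\tau^2\sigma^2$. Regressing $\sigma G-X_0$ on $(1-\tau)X_0+\tau\sigma G$ gives
$$Y=b(Z)+\frac{1-\tau}{\varsigma_\tau^2}\bar X+\frac\sigma{\varsigma_\tau}\,g,\qquad b(x,\tau)=\frac{\dot\varsigma_\tau}{\varsigma_\tau}x,\tag{1}$$
where $g\sim N(0,I_d)$ is independent of $(Z,\bar X)$. The law of $\bar X$ given $Z=(x,\tau)$ is proportional to
$$\exp\big((\tau\bar x\cdot x-\tau^2|\bar x|^2/2)/\varsigma_\tau^2\big)\,\nu(d\bar x).\tag{2}$$
Hence $v$ extends smoothly to $\tau\in[-1,2]$, $\nabla_xv$ is bounded, and every derivative of $v$ grows at most polynomially. The density $p$ of $Z$ is bounded and satisfies $|\nabla\log p|\le C(1+|x|^2)$. The flow of $v$ started from $N(0,I_d)$ has density $p(\cdot,\tau)$ at time $\tau$ [1, 3].

Conditionally on the nodes,
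$$Y_i=v(Z_i)+\xi_i+\sigma_ig_i,\qquad c\le\sigma_i\le C.\tag{3}$$
Here the $\xi_i$ are bounded and centered, the $g_i$ are standard Gaussian, and all are independent.

### A.2 The kernel

The tangent kernel of the network is $K(z,z')I_d$, where
$$K(z,z')=\frac{|\tilde z||\tilde z'|}{2\pi}\big(\sin\vartheta+2(\pi-\vartheta)\cos\vartheta\big)$$
and $\vartheta$ is the angle between $\tilde z$ and $\tilde z'$. Let $\mathcal H$ be its reproducing kernel Hilbert space on $\mathbb R^D$, with norm $\|\cdot\|$, and let $K_z=K(\cdot,z)$.

Fix a smooth $0\le\phi\le1$ that is supported in the open unit ball and equals $1$ on $B(0,1/2)$. The *bump of radius $r$ at $y$* is $\phi((\cdot-y)/r)$.

**Lemma A.1.** *Let $R\ge1$.*

*(a) $\|F\|_{H^s(B_R)}+\|F\|_{C^{1/2}(B_R)}\le C_R\|F\|$ for $F\in\mathcal H$. If $F\in H^s(\mathbb R^D)$ is supported in $B_R$, then $\|F\|\le C_R\|F\|_{H^s}$.*

*(b) If the $\phi_i$ are bumps of radius $r\le1$ in $B_R$ whose supports overlap at most $k$ times, then $\|\sum c_i\phi_i\|^2\le C_Rk|c|^2/r$.*

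*(c) On $B_R$, $|\partial_z^\alpha K(z,z')|\le C_R|z-z'|^{1-|\alpha|}$ for $1\le|\alpha|\le2D+2$. In particular, $\|K_z-K_{z'}\|^2\le C_R|z-z'|$.*

*(d) Let $F,G\in\mathcal H$. Suppose $F$ is supported in $B_R$ and $G$ vanishes within distance $r\le 2R$ of the support of $F$. Then*
$$|\langle F,G\rangle|\le C_R\,r^{-D-1/2}\|F\|_{L^1}\|G\|.$$
*If $G$ is also supported in $B_R$, then $|\langle F,G\rangle|\le C_R\,r^{-2D-1}\|F\|_{L^1}\|G\|_{L^1}$.*

*Proof.* Divide functions by $|\tilde z|$ and identify $z$ with the point $\tilde z/|\tilde z|$ of the upper hemisphere of $S^D$. On $B_R$ this changes distances and norms by factors $C_R$. With $u=\cos\vartheta$, the kernel becomes
$$\frac u2+\frac1{2\pi}\big(\sqrt{1-u^2}+2u\arcsin u\big).$$
The second term defines an operator on even functions, that is, on projective space. All its even Taylor coefficients are positive, so it is positive on every even spherical harmonic.

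This kernel is smooth off the diagonal of projective space. Near the diagonal it is a smooth function plus $\vartheta$ times a smooth nonvanishing function. It therefore defines an elliptic pseudodifferential operator of order $-2s$. By the standard calculus [22], its inverse $A$ is a pseudodifferential operator of order $2s$. Thus $\langle AF,F\rangle_{L^2}\asymp\|F\|_{H^s}^2$, and off the diagonal the kernel of $A$ is $O(\mathrm{dist}^{-2D-1})$.

Every element of $\mathcal H$ is therefore the restriction of an even $H^s$ function plus a linear function. This decomposition is unique, because the even extension of a nonzero linear function from a hemisphere is not in $H^{3/2}$, and $s\ge3/2$. So the two summands are orthogonal, and compactly supported functions have no linear part. This gives (a), since $H^s\subset C^{1/2}$. The second bound in (d) follows from the kernel bound for $A$.

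For the first bound in (d), write $G=G_0+G_1$ with $G_0$ even and $G_1$ linear. Let $\chi$ be a cutoff in the chart that equals $1$ on $B_{3R}$. The function $G_0+\chi G_1$ vanishes near the support of $F$ and has $C^{1/2}$ norm at most $C_R\|G\|$. Integrating $\mathrm{dist}^{-2D-1/2}$ over $\mathrm{dist}\ge r/C_R$ bounds its pairing with $AF$. The remaining term is bounded using $\|A(\chi G_1)\|_\infty\le C_R\|G\|$.

For (b), the squared $H^j$ norm is at most $Ckr^{D-2j}|c|^2$ for integers $j$. Interpolate to $j=s$ and use (a).

For (c), write $K=\tilde z\cdot\tilde z'+|\tilde z\wedge\tilde z'|(1-2\vartheta\cot\vartheta)/2\pi$. The last factor is smooth, with derivatives at most $C_R$. For fixed $z'$, the factor $|\tilde z\wedge\tilde z'|$ is a Euclidean norm of $z-z'$ that lies between $|z-z'|$ and $|\tilde z'||z-z'|$. ∎

Let $\mathbf K=(K(Z_i,Z_j))_{i,j}$. The Lagrange weights and the kernel interpolant are
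$$\ell(z)=\mathbf K^{-1}\big(K(z,Z_i)\big)_{i\le n},\qquad f(z)=\sum_i\ell_i(z)Y_i .$$
Let $V\subset\mathcal H$ be the subspace of functions that vanish at all nodes. The projection of $K_z$ onto $V$ is $U_z=K_z-\sum_i\ell_i(z)K_{Z_i}$. If $z\in B_R$ is within distance $h\le1$ of a node, then for all $F\in\mathcal H$,
$$F(z)-\sum_i\ell_i(z)F(Z_i)=\langle F,U_z\rangle,\qquad\|U_z\|\le C_R\sqrt h.\tag{4}$$

### A.3 The nodes

A set is *$h$-dense* if each of its points is within distance $h$ of a node. A cube is *full* if each of its $q_0^D$ congruent subcubes contains a node, where $q_0=q_0(d)$ is large.

Let $Q$ be a full cube, rescaled to unit side, and let $3Q$ be the concentric cube of side $3$. If $U$ vanishes at the nodes, then
$$\|U\|_{H^s(3Q)}\le C|U|_{H^s(3Q)},\tag{5}$$
where $|\cdot|_{H^s}$ is the top-order seminorm. Indeed, by [23] some polynomial $P$ of degree less than $s$ satisfies $\|U-P\|_{H^s}\le C|U|_{H^s}$. So $|P|\le C|U|_{H^s}$ at the nodes in $Q$. Markov's inequality for polynomials extends this bound to $Q$ when $q_0$ is large.

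From now on $R=\lceil\log n\rceil$, unless a statement says that $R$ is arbitrary. Put
$$\Omega=[-R,R]^d\times[0,1],\qquad h(z)=\big(R^2/(np(z))\big)^{1/D},\qquad\rho=n^{-1/D-\epsilon}.$$
Divide $\Omega$ into blocks of side $R^{-2}$. On each block $p$ varies by a bounded factor. If the center $z$ of a block has $h(z)\le R^{-2}$, cut the block into equal cubes with side in $[h(z)/2,h(z)]$. Otherwise leave it whole. Call the resulting cubes *cells*.

Let $\mathcal E$ be the event that:

- all nodes lie in $\Omega$ and are at least $n^{-2}$ apart;
- every cell has at most $CR^2$ nodes, and every cell of a cut block is full;
- every ball of radius $\rho$ has at most $k=\lceil2/\epsilon\rceil$ nodes.

Then $\mathbb P(\mathcal E)\ge1-C/n$. The first item follows from Gaussian tails and a union bound over pairs. The second follows from Chernoff bounds. The third fails with probability at most $n(Cn\rho^D)^k$.

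On $\mathcal E$, every $U\in V$ satisfies
$$\sum_i[U]^2_{C^{1/2}(B(Z_i,\rho))}\lesssim\|U\|^2,\tag{6}$$
where $[\cdot]_{C^{1/2}}$ is the Hölder seminorm. For a full cell, (5) gives the scale-invariant bound $[U]_{C^{1/2}(3Q)}\le C|U|_{H^s(3Q)}$. There are only $C_R$ blocks, so the cubes $3Q$ overlap $\lesssim1$ times, and we may sum the squares. For each uncut block use Lemma A.1(a). Since each cell has $\lesssim 1$ nodes, (6) follows.

Applying (4) to $v$ times a smooth cutoff shows that on $\mathcal E$,
$$\Big|v(z)-\sum_i\ell_i(z)v(Z_i)\Big|\lesssim\sqrt h\tag{7}$$
whenever $z\in\Omega$ is within $h$ of a node. The same bound holds for $b$.

### A.4 Finite width

**Lemma A.2.** *Under Assumptions 1 and 2, with probability at least $1-C/n$, we have $\mathcal L(\theta^{(T)})\le e^{-n}$, the interpolant $f$ is $n^C$-Lipschitz, and*
$$|\hat f(z)-f(z)|\le n^C(m^{-1/3}+e^{-n})\,|\tilde z|\qquad\text{for all }z.$$
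*The exponent $C$ depends only on $d$.*

*Proof.* Work on $\mathcal E$ and assume $\max_i|Y_i|\le n$. Pairing $\sum c_iK_{Z_i}$ with $\sum c_i\phi_i$, where $\phi_i$ is the bump of radius $n^{-2}/2$ at $Z_i$, gives $\mathbf K\succeq n^{-3}I$. Also $\eta\,\mathrm{tr}\,\mathbf K\le n$. The Lipschitz bound follows from $|\nabla_zK(z,z')|\le C|\tilde z'|$.

By Gaussian tails and the Vapnik–Chervonenkis inequality, the following hold at initialization with probability at least $1-1/n$, uniformly over unit vectors $e,e'$:

- all $|a_r|$ and $|w_r|$ are at most $\log m$;
- the empirical tangent kernel at $(e,e')$ is within $m^{-1/3}$ of its mean;
- at most a fraction $Cm^{-2/5}$ of the neurons have $|w_r\cdot e|\le m^{-2/5}$.

Let $\Theta$ be the convex set of parameters in which each neuron is within $m^{-2/5}$ of its initial value. Only the neurons in the last item can change their activation at $e$. So for $\theta,\theta'\in\Theta$,
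$$\big\|\nabla_\theta f_\theta(z)\nabla_\theta f_{\theta'}(z')^\top-K(z,z')I_d\big\|_{\rm op}\le2m^{-1/3}|\tilde z||\tilde z'|.$$

Let $e^{(t)}$ be the vector of training residuals. While the iterates remain in $\Theta$, integration along one gradient step gives
$$f_{\theta^{(t+1)}}(z)-f_{\theta^{(t)}}(z)=-\frac\eta n\sum_i\Big(K(z,Z_i)I_d+O\big(m^{-1/3}|\tilde z||\tilde Z_i|\big)\Big)e_i^{(t)}.\tag{8}$$
Hence $|e^{(t)}|\le(1-\eta/2n^4)^t|e^{(0)}|$, and $\frac\eta n\sum_t|e^{(t)}|\le2n^5$. Up to and including the next step, each neuron therefore moves by at most $n^Cm^{-1/2}\log m\le m^{-2/5}$. By induction the iterates never leave $\Theta$. This proves the bound on the loss.

Put $\hat\alpha=-\frac\eta n\sum_{t<T}e^{(t)}$. Summing (8) gives $\hat f(z)=\sum_i\hat\alpha_iK(z,Z_i)+O(n^Cm^{-1/3}|\tilde z|)$. Evaluating at the nodes gives $\hat\alpha=\mathbf K^{-1}Y+O(n^C(m^{-1/3}+e^{-n}))$. ∎

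## B Interpolation Analysis

This appendix shows that $f(z)$ depends mainly on the labels near $z$. In Lemmas B.1 and B.2 the radius $R\ge1$ is arbitrary and the nodes are any distinct points. For fixed $R$, their constants depend on neither $n$ nor $P_1$. We abbreviate $\Lambda=C_R\log^C(2r/h)$.

**Lemma B.1 (Screening).** *Let $h\le r\le1$, and let $B(z,r)\subset B_R$ be $h$-dense. Let $G$ be either $U_z$ or an element of $\mathcal H$ supported in $B(z,h)$. Then the projection $U$ of $G$ onto $V$ can be written as $U_1+U_2$, where $U_1\in V$ is supported in $B(z,r/2)$ and*
$$\|U_1\|_{L^1}\le C_Rr^{D/2}h^s\|G\|,\qquad\|U_2\|\le\Lambda(h/r)^s\|G\|.$$

*Proof.* Let $J=\lceil C_R\log(2r/h)\rceil$ with a large $C_R$, and let $\delta=r/4J$. If $\delta<h$, take $U_1=0$. Assume now that $\delta\ge h$.

Cover $B(z,r/2)$ by full grid cubes of side $Ch$. Sum (5) over these cubes and undo the scaling. This gives, for $E\in V$,
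$$\|E\|_{L^2(B(z,r/2))}\le C_Rh^s\|E\|,\qquad\|\chi E\|\le C_R\|E\|,\tag{9}$$
for every cutoff $\chi$ supported in $B(z,r/2)$ with $|\partial^\alpha\chi|\le C_\alpha h^{-|\alpha|}$.

For $\varrho\in[r/4,r/2]$, let $U^\varrho$ be the projection of $U$ onto the elements of $V$ supported in $B(z,\varrho)$. Put $e(\varrho)=\|U-U^\varrho\|$. By (9), $\|U^\varrho\|_{L^1}\le C_Rr^{D/2}h^s\|G\|$. If $G$ is supported in $B(z,h)$, its Hölder continuity gives the same bound for $\|G\|_{L^1}$.

Suppose $\varrho+\delta\le r/2$ and put $E=U-U^\varrho$. Choose $\chi$ equal to $1$ on $B(z,\varrho+\delta/2)$ and supported in $B(z,\varrho+\delta)$. Then
$$\langle E,\chi E\rangle=\langle U^{\varrho+\delta}-U^\varrho,\chi E\rangle\le C_R\big(e(\varrho)^2-e(\varrho+\delta)^2\big)^{1/2}e(\varrho).$$
Since $(1-\chi)E\in V$, Lemma A.1(d) gives
$$\langle E,(1-\chi)E\rangle=\langle G-U^\varrho,(1-\chi)E\rangle\le\Lambda(h/r)^s\|G\|\,e(\varrho).$$
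When $G=U_z$, its contribution here is zero because $(1-\chi)E$ vanishes at $z$.

Add the two inequalities. Either $e(\varrho)\le2\Lambda(h/r)^s\|G\|$, or $e(\varrho+\delta)\le(1-1/C_R)e(\varrho)$. The function $e$ is nonincreasing. After $J$ steps from $r/4$, the choice $U_1=U^{r/2}$ proves the claim. ∎

**Lemma B.2 (Pointwise decay).** *Let $r_i\le h\le r\le1$ and $|Z_i-z|\ge2r$. Suppose that $B(z,r)$ and $B(Z_i,r)$ are $h$-dense subsets of $B_R$, and that all other nodes are at distance at least $r_i$ from $Z_i$. Then*
$$|\ell_i(z)|\le\Lambda\,(h/r)^{D+1}\sqrt{h/r_i}.$$

*Proof.* Let $\phi_i$ be the bump of radius $r_i$ at $Z_i$. Use Lemma B.1 to write $U_z=U_1+U_2$, and to write the projection of $\phi_i$ onto $V$ as $U_1'+U_2'$. We have $\langle U_1',U_z\rangle=U_1'(z)=0$. So by (4),
$$-\ell_i(z)=\langle\phi_i,U_z\rangle=\langle U_2',U_z\rangle=\langle\phi_i-U_1',U_1\rangle+\langle U_2',U_2\rangle.$$
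Both terms are at most $\Lambda(h/r)^{2s}\|\phi_i\|\|U_z\|$ in absolute value, the first by Lemma A.1(d). Finally, $\|\phi_i\|\|U_z\|\le C_R\sqrt{h/r_i}$. ∎

Random nodes come in very close pairs, for which $h/r_i$ is a power of $n$. The next two lemmas remove this loss.

**Lemma B.3 (Clusters).** *Let $\mu$ be a signed measure on at most $k$ points of $\Omega$, with support of diameter at most $1$. If $K\mu=\int K_y\,d\mu(y)$ is $\lambda$-Lipschitz on these points, then $|\mu|(\Omega)\lesssim|\mu(\Omega)|+\lambda$.*

*Proof.* Call the points $y_0,y_1,\dots$. Subtracting $\mu(\Omega)\delta_{y_0}$ changes $\lambda$ by $\lesssim|\mu(\Omega)|$, so assume $\mu(\Omega)=0$.

For $a\ge1$, let $y_{a'}$ be the earlier point nearest to $y_a$. Put $d_a=|y_a-y_{a'}|$ and $E_a=K_{y_a}-K_{y_{a'}}$, and write $\mu=\sum_ac_a(\delta_{y_a}-\delta_{y_{a'}})$. The matrix $M_{ab}=\langle E_a,E_b\rangle/d_a$ satisfies $|(Mc)_a|\le\lambda$. Its entries are $\lesssim1$ because $K$ is Lipschitz.

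The bump of radius $d_a$ at $y_a$ is orthogonal to $E_1,\dots,E_{a-1}$ and has inner product $1$ with $E_a$. So the squared distance from $E_a$ to their span is $\gtrsim d_a$. The Gram determinant is the product of these squared distances, so $\det M\gtrsim1$. Cramer's rule gives $|c|\lesssim\lambda$. ∎

**Lemma B.4 (Uniform localization).** *On $\mathcal E$, let $z\in\Omega$, $\rho\le h\le1$ and $0\le r\le1$. If $B(z,r)$ is $h$-dense, then*
$$\sum_i\Big(1+\frac{\min(|Z_i-z|,r)}h\Big)^{2s}\ell_i(z)^2\lesssim\frac h\rho .$$

*Proof.* Write $U=U_z=K\mu$, where $\mu=\delta_z-\sum_j\ell_j\delta_{Z_j}$. Let $\kappa(y)=(1+|y|/\rho)^{-2D-1}$, and let $L$ be a large power of $\log n$.

*Step 1: an inequality at each node.* The implied constants in this step do not depend on $L$. The ball $B(Z_i,\rho)$ contains at most $k-1$ other nodes. So for some $\rho_i\in\{\rho L^{1-2j}:1\le j\le k\}$, the annulus $\rho_i/L<|y-Z_i|\le L\rho_i$ contains no node.

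Let $B_i=B(Z_i,\rho_i/L)$ and $\mu_i=-\sum_{Z_j\in B_i}\ell_j\delta_{Z_j}$. Let $\phi_i$ be the bump of radius $\rho_i$ at $Z_i$. The total mass of $\mu_i$ is $m_i=\langle U,\phi_i\rangle-\phi_i(z)$.

Let $\Psi$ be convolution with a smooth kernel of radius $\rho_i$ that reproduces polynomials of degree $2D$. Then
$$K\mu_i=U-\Psi U+\Psi K\mu_i-(I-\Psi)K(\mu-\mu_i).$$
The first term vanishes at the nodes. The Lipschitz constants of the other three on $B_i$ are bounded as follows.

- Since $U(Z_i)=0$, that of $\Psi U$ is at most $C\rho_i^{-1/2}[U]_{C^{1/2}(B(Z_i,\rho))}$.
- Since $|K\mu_i-m_iK_{Z_i}|\lesssim|\mu_i|(\Omega)\rho_i/L$, that of $\Psi K\mu_i$ is $\lesssim|m_i|+|\mu_i|(\Omega)/L$.
- By Taylor's formula and Lemma A.1(c), that of $(I-\Psi)K_y$ is $\lesssim(1+|y-Z_i|/\rho_i)^{-2D-1}$. This is at most $\kappa(y-Z_i)$. For a node $y$ outside $B_i$, it is at most $C\kappa(y-Z_i)/L$.

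Apply Lemma B.3 to $\mu_i$ and absorb the term $|\mu_i|(\Omega)/L$. We obtain
$$|\ell_i|\lesssim A_i(U)+\kappa(z-Z_i)+\frac1L\sum_j\kappa(Z_i-Z_j)|\ell_j|,\tag{10}$$
where $A_i(U)=|\langle U,\phi_i\rangle|+\rho_i^{-1/2}[U]_{C^{1/2}(B(Z_i,\rho))}$.

*Step 2: absorption.* Let $\pi_i=(1+\min(|Z_i-z|,r)/h)^s$. Then $\pi_i/\pi_j\le(1+|Z_i-Z_j|/\rho)^s$. There are at most $k$ nodes in each $\rho$-ball, and $2D+1-s>D$. So the matrix $\kappa(Z_i-Z_j)\pi_i/\pi_j$ has bounded row and column sums. Fix $L$ large enough to absorb the last term of (10) in the weighted norm. Then
$$\sum_i\pi_i^2\ell_i^2\lesssim1+\sum_i\pi_i^2A_i(U)^2.$$

*Step 3: the right-hand side.* We have $\rho_i\gtrsim\rho$. Lemma A.1(b), duality and (6) give
$$\sum_iA_i(U')^2\lesssim\|U'\|^2/\rho\qquad\text{for all }U'\in V.$$
For $U'=U$ this is $\lesssim h/\rho$.

For $8h\le r'\le r$, write $U=U_1+U_2$ by Lemma B.1 at radius $r'$. If $|Z_i-z|\ge r'$, then $U_1$ vanishes near $Z_i$, and Lemma A.1(d) gives
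$$A_i(U_1)\lesssim|Z_i-z|^{-2D-1}\rho^D\,r'^{D/2}h^{s+1/2}.$$
The squares of these terms sum to $\lesssim(h/r')^{4s}$. Together with the bound for $U_2$, this yields
$$\sum_{|Z_i-z|\ge r'}A_i(U)^2\lesssim(h/r')^{2s}\,h/\rho.$$
Summing over dyadic $r'$ completes the proof. ∎

## C Proof of Theorem 3.1

The bound on the loss is part of Lemma A.2.

Fix $z\in[-1,1]^d\times[1/4,3/4]$, and let $r=n^{-1/D}$. Let $c_1$ be a small constant. With probability at least $c$, the ball $B(z,r)$ contains exactly one node $Z_i$, and $|Z_i-z|\le c_1r$. On this event, (4) applied to the bump of radius $r$ at $z$ gives $|1-\ell_i(z)|\le C\sqrt{c_1}\le1/2$.

By (3), $f(z)-v(z)$ then contains an independent Gaussian summand with standard deviation at least $c$. So its norm exceeds a positive constant with probability at least $1/2$. Integrate over $z$ and apply Lemma A.2. ∎

## D Proof of Theorem 3.2

The solver chooses where to evaluate the field using noise it has already seen, and the Euler map can amplify small influences exponentially. We therefore compare laws of trajectories.

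We may assume $N\le n^{1/D}$, since $W_1(\hat P_N,P_1)\le\log n+C$. For the same reason, events of probability $O(1/n)$ can be discarded.

### D.1 Reduction to a sum of adaptive queries

First replace $\hat f$ by $f$, using Lemma A.2. If $\zeta=0$, the two Euler paths from a point $|x_0|\le R$ stay within $n^{CN}(m^{-1/3}+e^{-n})\le1/n$ of each other. If $\zeta>0$, they can be coupled to coincide until they leave $\Omega$, except with probability $CN\sup_\Omega|\hat f-f|/\zeta\le1/n$.

Fix the nodes in $\mathcal E$, the variables $\omega_j$, and a starting point with $|x_0|\le cR$. The true trajectory $x(\tau)$ from $x_0$ stays in $|x|\le R/2$. Define
$$p_*=\min\Big(1,\min_\tau p(x(\tau),\tau)\Big),\qquad h=C\Big(\frac{R^2}{np_*}\Big)^{1/D},\qquad S=\sqrt{h/\rho},\qquad\varepsilon_0=S(Nh)^s.$$
Let $x_j$ be the Euler path of $f$. We will prove that, in expectation over the labels,
$$\mathbb E\min\Big(1,\max_j|x_j-x(j/N)|\Big)\lesssim S\big(N^{-1/2}+\varepsilon_0\big).\tag{11}$$
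We may assume that the right side is smaller than any prescribed negative power of $\log n$. Since $S\ge1$, the same then holds for $1/N$, $Nh$ and $\varepsilon_0$.

Let $\mathcal T_j=B(x(t_j),R^{-2})\times\{t_j\}$. Modify the recursion by evaluating $f$ at the point $z_j\in\mathcal T_j$ nearest to $(x_j,t_j)$. This changes nothing if the modified path stays within $R^{-2}/2$ of the true one. It is therefore enough to prove (11) for the modified path.

Define the *answers* and their largest partial sum by
$$y_j=\sum_i\ell_i(z_j)(\xi_i+\sigma_ig_i),\qquad M=\max_{J\le N}\Big|\sum_{j<J}y_j\Big|.$$
Each $z_j$ is a function of $y_0,\dots,y_{j-1}$. By (7) and Grönwall's inequality for the Lipschitz field $v$,
$$\max_j|x_j-x(j/N)|\lesssim\sqrt h+1/N+M/N.$$
So (11) follows once we prove
$$\mathbb EM^2\lesssim NS^2(1+N\varepsilon_0^2).\tag{12}$$

### D.2 The queries are nearly orthogonal

Let $u_j=(\sigma_i\ell_i(z_j))_{i\le n}\in\mathbb R^n$. Let $\mathsf P_j$ be the coordinate projection onto the nodes in slab $j$, meaning those whose time $\tau_i$ lies in $[j/N,(j+1)/N)$. The bounds in this subsection hold for all choices of $z_j\in\mathcal T_j$.

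Apply (4) to the bump of radius $Lh(z_j)$ at $z_j$, with $L$ a large power of $\log n$. This gives $\sum_i|\ell_i(z_j)|\ge1/2$, where the sum runs over the nodes in its support. There are $\lesssim1$ such nodes, and all lie in slab $j$. Hence
$$|\mathsf P_ju_j|\gtrsim1.\tag{13}$$

Let $r_j=\min(R^{-2},t_j,1-t_j)$. The ball $B(z_j,r_j)$ is $h$-dense. With $\pi_{ji}=(\min(|\tau_i-t_j|,r_j)/h)^s$, Lemma B.4 gives
$$|u_j|\lesssim S,\qquad\sum_i\pi_{ji}^2u_{ji}^2\lesssim S^2 .$$
For each node $i$, the sum of $\pi_{ji}^{-2}$ over the slabs $j$ that do not contain it is $\lesssim(Nh)^{2s}$, because $2s>1$. Cauchy–Schwarz at each node now gives
$$\Big|\sum_jc_j(I-\mathsf P_j)u_j\Big|\lesssim\varepsilon_0|c|\qquad\text{for all }c\in\mathbb R^N.\tag{14}$$

The vectors $\mathsf P_ju_j$ are orthogonal. By (13) and (14), the matrix with columns $u_j/|\mathsf P_ju_j|$ has least singular value at least $1/2$.

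Let $\Pi_j$ be the projection onto the span of $u_0,\dots,u_{j-1}$, and let $\gamma_j=|(I-\Pi_j)u_j|$. The singular value bound gives
$$\gamma_j\ge\frac{|\mathsf P_ju_j|}2,\qquad\sum_j\mathrm{tr}(\mathsf P_j\Pi_j)\lesssim\sum_j\sum_{l<j}|\mathsf P_ju_l|^2\le\sum_l|(I-\mathsf P_l)u_l|^2\lesssim N\varepsilon_0^2.\tag{15}$$

### D.3 Comparison with a martingale

Regard $\xi$ and $g$ as $n\times d$ matrices. Given $\xi$, observing $y_j$ is the same as observing $u_j^\top g$, and $u_j$ is determined by earlier answers. By induction on $j$, given $(\xi,y_0,\dots,y_{j-1})$ the matrix $g$ is Gaussian with mean $\Pi_jg$, and its columns are independent with covariance $I-\Pi_j$. So the conditional law of $y_j$ is
$$N\big(\ell(z_j)^\top\xi+u_j^\top\Pi_jg,\ \gamma_j^2I_d\big).$$

Define a second law $\mathbb Q$ for $(\xi,y_0,\dots,y_{N-1})$. Under $\mathbb Q$ the matrix $\xi$ has the same law as before, and $z_j,\gamma_j$ are the same functions of the earlier answers. The conditional law of $y_j$ is instead
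$$N\big((\mathsf P_j\ell(z_j))^\top\xi,\ \gamma_j^2I_d\big).$$
Under $\mathbb Q$, the answers before step $j$ are independent of the $\xi_i$ in slab $j$. In their own filtration, the $y_j$ are therefore martingale differences, and they are conditionally sub-Gaussian with parameter $\lesssim S$. The maximal Azuma inequality gives
$$\mathbb E_{\mathbb Q}\exp(M^2/\Gamma)\le2\qquad\text{for some }\Gamma\lesssim NS^2.\tag{16}$$

The two conditional means differ by
$$\big((I-\mathsf P_j)\ell(z_j)\big)^\top\xi+\big((I-\mathsf P_j)u_j\big)^\top\Pi_jg+(\mathsf P_ju_j)^\top\Pi_jg.\tag{17}$$
We bound these three terms under the true law $\mathbb P$.

For the first term, $|(I-\mathsf P_j)\ell(z)|\lesssim\varepsilon_0$ on $\mathcal T_j$ by (14), and $\ell$ is $n^C$-Lipschitz. The sub-Gaussian maximal inequality on a net of polynomial size gives
$$\mathbb E\sup_{z\in\mathcal T_j}\big|\big((I-\mathsf P_j)\ell(z)\big)^\top\xi\big|^2\lesssim\varepsilon_0^2.$$

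The second term is the conditional expectation of $((I-\mathsf P_j)u_j)^\top g$. By Jensen's inequality and the same net argument, its second moment is $\lesssim\varepsilon_0^2$.

By (15), the third term has norm at most $2\gamma_j\|\mathsf P_j\Pi_jg\|_F$. Splitting $\mathbb E\|\mathsf P_jg\|_F^2=d\,\mathrm{tr}\,\mathsf P_j$ into conditional mean and conditional variance shows that
$$\mathbb E\|\mathsf P_j\Pi_jg\|_F^2=d\,\mathbb E\,\mathrm{tr}(\mathsf P_j\Pi_j).$$

By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is the expected sum over $j$ of the squared norm of (17) divided by $2\gamma_j^2$. By (13) and (15), it is $\lesssim N\varepsilon_0^2$. Now apply the Donsker–Varadhan inequality
$$\mathbb E_{\mathbb P}F\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^F$$
with $F=M^2/\Gamma$. Together with (16) this proves (12), and hence (11).

### D.4 Averaging over the starting point

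Along the true trajectory, $\log p$ changes at rate at most $CR^3$. At any fixed time, the set $\{|x|\le R,\ p\le t\}$ has probability at most $CR^dt$. A union bound over $R^3$ times gives
$$\mathbb P(p_*\le t,\ |x_0|\le cR)\lesssim t.$$
So on $|x_0|\le cR$, the mean of $p_*^{-\alpha}$ is $\lesssim1$ for every fixed $\alpha<1$.

The right side of (11) is
$$\lesssim n^\epsilon\Big(p_*^{-1/(2D)}N^{-1/2}+p_*^{-(D+3)/(2D)}(Nn^{-1/D})^s\Big).$$
The left side is at most $1$. So in the second term we may use $\min(1,y)\le y^\theta$, with $\theta$ just below $\min(1,2D/(D+3))$. Then $s\theta$ is as close to $\beta$ as we wish.

The final projection ensures that the output is within $\min(2R,|x_N-x(1)|)$ of $x(1)$. Since $x(1)\sim P_1$, coupling through $x_0$ and renaming $\epsilon$ proves the theorem. ∎

## E Proof of Theorem 3.3

Let $q=1-1/(8D)<1$. The first lemma bounds $f-b$ by the $q$-th moment of $Y-b(Z)$, except on a set that no curve can use to travel far.

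### E.1 A bound along all curves

**Lemma E.1.** *For $R_0\ge1$ and $\delta>0$ there is $C_*=C_*(d,R_0,\delta)$ with the following property. Fix a target satisfying Assumption 1, a point $z_0\in B_{R_0}$ with time in $[0,1]$, and $0<r_0\le1$. Suppose that on $B(z_0,2r_0)\cap\{0\le\tau\le1\}$ the density $p$ varies by a factor of at most $2$, and*
$$\mathbb E\big[|Y-b(Z)|^q\mid Z=z\big]\le\mathfrak m^q$$
*for some $\mathfrak m>0$. Put $h_0=(np(z_0))^{-1/D}$ and $O=B(z_0,r_0)\cap\{n^{-\epsilon}\le\tau\le1-n^{-\epsilon}\}$. With probability tending to one, there is a finite family of closed cubes, called bad, such that:*

*(a) $|f-b|\le C_*\mathfrak m$ at each point of $O$ that is within $h_0$ of a point outside all bad cubes;*

*(b) uniformly over rectifiable curves, the diameters of the bad cubes that meet a curve of length $\lambda$ sum to at most $\delta\lambda+o(1)$.*

*Proof.* Measure lengths in units of $h_0$. Let $r_i$ be the minimum of $1$ and the distance from $Z_i$ to the other nodes. Put
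$$\Xi_i=\frac{|Y_i-b(Z_i)|}{\mathfrak m\sqrt{r_i}}.$$
Consider dyadic scales $\varrho_0\le\varrho\le\varrho_1$, where $\varrho_0$ is a large constant and $\varrho_1h_0\asymp n^{-2\epsilon}$. For a grid cube $Q$ of side $\varrho$ within distance $1$ of $O$, let $Q^+$ be its $10\varrho$-neighborhood. Call $Q$ *bad* if
$$Q^+\text{ is not }\varrho^{1/(8D)}\text{-dense},\qquad\text{or}\qquad\sum_{Z_i\in Q^+}\Xi_i>\varrho^{D+1/4}.$$

*Proof of (a).* Let $z$ be a point as in (a). At every scale, $B(z,9\varrho)\subset Q^+$ for some cube $Q$ that is not bad. If $\varrho\le|Z_i-z|<2\varrho$, then Lemma B.2, with $r=\varrho/2$ and $h=\varrho^{1/(8D)}$, gives
$$|\ell_i(z)|\le C\varrho^{-D-1/2}r_i^{-1/2}.$$
So these nodes contribute at most $C\mathfrak m\varrho^{-1/4}$ to $\sum_i|\ell_i(z)||Y_i-b(Z_i)|$. This is summable over dyadic $\varrho$.

If $|Z_i-z|<\varrho_0$, then (4) applied to the bump of radius $r_i$ at $Z_i$ gives $|\ell_i(z)|\le C\sqrt{\varrho_0/r_i}$. These nodes contribute at most $C\varrho_0^{D+1}\mathfrak m$. All constants so far depend only on $d$ and $R_0$.

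By Lemma B.4 and Cauchy–Schwarz, the nodes beyond distance $\varrho_1$ contribute $\lesssim n^{C\epsilon-s/D}\sqrt n=o(1)$, with probability tending to one. Together with (7) for $b$, this proves (a).

*Proof of (b).* First let the sample size be Poisson with mean $n$. Near $O$ the nodes then have intensity between $1/2$ and $2$. Conditioning on the position of one node, which leaves the law of the others unchanged, gives
$$\mathbb E\sum_{Z_i\in Q^+}\Xi_i^q\le C\varrho^D.$$
We have $(\sum\Xi_i)^q\le\sum\Xi_i^q$ and $q(D+1/4)>D+1/10$. The density condition fails with probability at most $C\varrho^De^{-c\varrho^{1/8}}$. Hence each cube is bad with probability at most $C\varrho^{-1/10}$, where $C=C(d)$.

Whether $Q$ is bad depends only on the training points within $12\varrho$ of it. So the cubes of one scale split into $C(d)$ classes, within each of which these events are independent.

Fix a scale and a class. For a sequence of $l$ distinct cubes, let $\mathsf d$ be the sum of the distances between consecutive centers, divided by $\varrho$. Let $\theta=C_1\varrho^{-1/(10D)}$ with $C_1=C_1(d)$ large, and take $\varrho_0$ so large that $\theta\sqrt D\le1/2$. Since $\sum_{y\in\mathbb Z^D}e^{-\theta|y|}\le C\theta^{-D}$,
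$$\mathbb E\sum_{\text{sequences of bad cubes}}e^{\,l-\theta\mathsf d}\le O(n)\sum_{l\ge1}\big(C\theta^{-D}\varrho^{-1/10}\big)^{l-1}=O(n).$$
So with probability $1-O(n^{-2})$, every sequence of bad cubes has $l\le\theta\mathsf d+3\log n$.

If a curve of length $\lambda$ meets the cubes in this order, then $\mathsf d\le\lambda/\varrho+l\sqrt D$. Hence $l\le2\theta\lambda/\varrho+6\log n$. Summing over classes and scales bounds the total diameter by
$$C\varrho_0^{-1/(10D)}\lambda+C\varrho_1\log n.$$
Choose $\varrho_0=\varrho_0(d,\delta)$ large. In the original units the last term is $o(1)$.

Finally, condition on the Poisson sample size being $n$. This multiplies the failure probability by $O(\sqrt n)$, so it still tends to zero. ∎

### E.2 The target

Choose $R_1\ge1$ with $\mathbb P(|X_0|>R_1)\le\gamma$. Let $\mathcal B=B(0,R_1+1)$ and $R_0=R_1+4$. Fix $A\ge8R_0$ so large that $N(\bar x,\sigma^2I_d)$ gives $\mathcal B$ mass at most $\gamma/2$ whenever $|\bar x|\ge A$ and $\sigma\le1$. With $A_l=2^lA$, set
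$$\nu=\frac\gamma2\,\delta_0+\frac{1-\gamma/2}J\sum_{l=1}^J\delta_{A_le_1}.$$
Then $P_1(\mathcal B)\le\gamma$. The parameters $J$ and $\sigma\le1/2$ are chosen below.

For $|x|\le R_0$, formula (2) bounds the posterior probability of the $l$-th atom by
$$\frac2{\gamma J}\exp\big((\tau A_lR_0-\tau^2A_l^2/2)/\varsigma_\tau^2\big).$$
For $\tau\le1/2$ we have $1/2\le\varsigma_\tau\le1$, and the exponent is at most $4\tau A_lR_0-\tau^2A_l^2/2$. For $\tau\ge1/2$ the exponent is at most $-A_l^2/(16\varsigma_\tau^2)$. The coefficient of $\bar X$ in (1) is at most $1/\varsigma_\tau$. Summing over the geometric sequence $A_l$ gives
$$\mathbb E\big[|Y-b(Z)|^q\mid Z=(x,\tau)\big]^{1/q}\le\mathfrak m(\tau):=\frac{C\sigma}{\varsigma_\tau}+CJ^{-1/q}\min\Big(\frac1\tau,A_J\Big),$$
where $C$ depends only on $d$ and $\gamma$. Therefore
$$\int_0^1\mathfrak m(\tau)\,d\tau\le C\sigma\log(1/\sigma)+CJ^{1-1/q}.$$
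Because $q<1$, the last term tends to zero as $J$ grows. Also $\int_0^1(\dot\varsigma_\tau/\varsigma_\tau)_+\,d\tau=\frac12\log(1+\sigma^2)$.

Take $\delta=1/8$ and $C_2=5C_*(d,R_0,\delta)$. The constant $C_2$ does not depend on the target. So we can fix $\sigma$ small and $J$ large such that
$$\int_0^1H(\tau)\,d\tau\le\frac12,\qquad H=2R_0\Big(\frac{\dot\varsigma}\varsigma\Big)_++2C_2\mathfrak m+2\delta.\tag{18}$$

### E.3 Trajectories cannot leave the ball

Let $\mathcal R=\{|x|\le R_1+2\}\times[0,1]$ and take $\epsilon<a-1/D$. Use Lemma B.4 with $r=0$, together with (3), (7), a net argument and Lemma A.2. With probability tending to one, they give $\sup_{\mathcal R}|\hat f|\le n^{2\epsilon/3}$.

Cover $\mathcal R$ by the interiors of finitely many balls, on whose doubles $|x|\le R_0$ and both $p$ and $\mathfrak m(\tau)$ vary by a factor of at most $2$. This cover does not depend on $n$. Apply Lemma E.1 to each ball, with the maximum of $\mathfrak m(\tau)$ on its double. The rest of the argument is deterministic.

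Let $z(\tau)=(x(\tau),\tau)$ be an exact trajectory, or the Euler polygon for some $N\ge n^a$. Suppose $|x(0)|\le R_1$, and stop the path if $|x|$ reaches $R_1+1$. Each Euler step has length $o(n^{-1/D})$. So in both cases $\dot x(\tau)$ equals, up to $o(1)$, the value of $f$ at a point within $o(n^{-1/D})$ of $z(\tau)$. The time intervals of length $2n^{-\epsilon}$ at the two ends contribute a displacement $o(1)$.

Cut the remaining path into arcs, ending each arc when it first reaches distance $r_*$ from its start. Here $r_*>0$ is a constant so small that each arc lies well inside one ball of the cover. On such an arc, outside the bad cubes of that ball, Lemma E.1(a) gives
$$|\dot x-b(z(\tau))|\le C_2\,\mathfrak m(\tau).\tag{19}$$

Fix an arc with time interval $I$, and shorten it as follows. Follow it until it first meets a bad cube that has not yet been used. Jump along a straight segment to the last point of the arc in that cube, and continue. Let $I'\subset I$ be the set of retained times. Then (19) holds almost everywhere on $I'$.

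Let $\lambda'$ be the length of the retained part, and let $\lambda''$ be the total length of the jumps. Each cube is used at most once, and every used cube meets the shortened curve. So Lemma E.1(b) gives $\lambda''\le\delta(\lambda'+\lambda'')+o(1)$. Hence
$$\lambda''\le2\delta\lambda'+o(1),\qquad\lambda'\le\int_{I'}\big(1+|b|+C_2\mathfrak m\big)\,d\tau .$$
In particular, the duration of each completed arc is bounded below independently of $n$. So the number of arcs is bounded.

The field $b$ is radial, with radial component $b_{\rm rad}=(\dot\varsigma/\varsigma)|x|$. Since $2\delta\le1$, we have $b_{\rm rad}+2\delta|b|\le2(b_{\rm rad})_+$. The increase of $|x|$ over the arc is therefore at most
$$\int_{I'}(b_{\rm rad}+C_2\mathfrak m)\,d\tau+\lambda''\le\int_IH(\tau)\,d\tau+o(1).$$

Summing over the arcs and using (18), the total increase of $|x|$ is at most $1/2+o(1)$. So the path is never stopped, and it ends in $\mathcal B$. This holds for every starting point with $|x(0)|\le R_1$, every realization of the rounding noise, and every $n^a\le N\le\infty$. Hence $\hat P_N(\mathcal B)\ge1-\gamma$ for all these $N$. ∎
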